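\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The homogeneous Rayleigh quotient and the limits of eigenvalue approximation from a randomly perturbed eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

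\begin{document}
\maketitle

\begin{abstract}
Given an eigenvector of a symmetric $n\times n$ matrix, perturbed by isotropic Gaussian noise of unknown size $\eps$, we ask how accurately $k$ matrix--vector products determine the eigenvalue. For fixed $k$, $\eps=o(n^{1/4})$, and spectra with a nondegenerate limit, we find the asymptotic local minimax error, including its constant. For $k=1$ and spectra with mean zero and variance one, the homogeneous Rayleigh quotient of Ferrandi and Hochstenbach attains it. Its error is then of order $\eps^2/\sqrt n$. For small $\eps$, $6\le k\le cn$, and normalized matrices with bounded eigenvalue density near the wanted eigenvalue, the minimax error is of order $\eps^2n^{-1/2}k^{-3/2}$. The lower bounds hold for all adaptive randomized methods.
\end{abstract}

\noindent\textbf{Keywords:} Homogeneous Rayleigh quotient, random perturbation, minimax lower bound, matrix--vector complexity, Gaussian orthogonal ensemble.

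\noindent\textbf{MSC:} 65F15, 68Q17, 62C20, 60B20.

\section{Introduction}\label{sec:intro}
Let $(\lambda,x)$ be an eigenpair of a real symmetric $n\times n$ matrix $A$, with $\|x\|=1$, and suppose that only a perturbed vector $u=x+e$ is available. The single product $Au$ gives the standard and harmonic Rayleigh quotients
\[
\theta=\frac{u^TAu}{u^Tu},\qquad \wt\theta=\frac{u^TA^2u}{u^TAu}.
\]
Ferrandi and Hochstenbach \cite{FH} have added a third approximation to $\lambda$ with the same cost. Their \emph{homogeneous Rayleigh quotient} is $\alpha=\alpha_1/\alpha_2$, where $(\alpha_1,\alpha_2)$ minimizes $\|\alpha_1u-\alpha_2Au\|$ on the unit circle. Equivalently, $\alpha$ is the root of
\begin{equation}\label{quad}
(u^TAu)\,\alpha^2-(u^TA^2u-u^Tu)\,\alpha-u^TAu=0
\end{equation}
that has the sign of $u^TAu$. Their error bounds for the three quotients are all of order $\|e\|^2$. Yet in their experiments with random $e$, the quotient $\alpha$ beats both others when the eigenvalues are drawn from $\cN(0,1)$ \cite[Sec.~3.3]{FH}. In this paper we explain this observation and determine how much room for improvement is left.

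We use the Gaussian counterpart of the perturbation in those experiments,
\begin{equation}\label{model}
u=x+e,\qquad e\sim\cN(0,\sigma^2I),\qquad \sigma=\eps/\sqrt n,
\end{equation}
so that $\|e\|\approx\eps$. A \emph{$k$-step method} receives $u/\|u\|$, requests at most $k$ products $Aq$, and returns an estimate $\wh\lambda$. Each \emph{query} $q$ may depend measurably on the earlier answers and on random choices. There is no restriction on the other computations.

Sharp deterministic error bounds for the Rayleigh quotient are well known; see, e.g., \cite{ZAK}. They hold for every direction of $e$, and so do not see the cancellation that occurs under \eqref{model}. Li, Zhang, and Xia \cite{LZX} obtained $\alpha^{-1}$ as a stepsize from a total least squares problem. It is classical that total least squares removes the bias in regression with isotropic errors in the variables \cite{Gle}, and this is the mechanism behind Proposition~\ref{prop:homo}. Bias correction and minimax bounds with noise in the \emph{matrix} are studied in \cite{LCPC}. For quantum algorithms, tight bounds for estimating an extreme eigenvalue from a guiding vector appear in \cite{JW,SdW}.

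Lower bounds for adaptive matrix--vector products mostly follow one of two routes, and we use both. The first is the simulation by block Krylov methods of Chewi et al.\ \cite{Che}, applied further in \cite{BN,DEM}. It supplies a space of dimension about $k^2$, which is of no use to us when $k\gg\sqrt n$. The second conditions a Gaussian or Wishart matrix on the answers, as Simchowitz, El Alaoui, and Recht \cite{SER} and Braverman et al.\ \cite{BHSW} do for extreme eigenpairs. We are not aware of an earlier lower bound for the problem \eqref{model}, in which the method starts with an accurate eigenvector and the eigenvalue may be interior.

The results are organized as follows. In Section~\ref{sec:fixed}, $k$ is fixed, $\eps=o(n^{1/4})$, and the spectrum has a nondegenerate limit. We determine the best asymptotic error in the local minimax sense (Theorem~\ref{thm:sharp}). For $k=1$ and a standardized spectrum, it is attained by $\alpha$, so that $\alpha$ cannot be improved even by a constant factor. In Section~\ref{sec:growing}, $\eps$ is small and $6\le k\le cn$. For normalized matrices with bounded local eigenvalue density, the best error is of order $\eps^2n^{-1/2}k^{-3/2}$ (Theorem~\ref{thm:rate}). The lower bound over this whole range is the main technical result. It is prepared in Section~\ref{sec:goe} and proved in Section~\ref{sec:lower}. Section~\ref{sec:con} contains the conclusions.

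\section{A fixed number of products}\label{sec:fixed}
In this section $n\to\infty$, and $A$, $\lambda$, and $\eps>0$ may depend on $n$. Let $d_1,\dots,d_{n-1}$ be the remaining eigenvalues of $A$, and let $\rho_n$ be their empirical distribution. We assume:
\begin{itemize}
\item[(H)] All moments of $\rho_n$ converge to those of a probability measure $\rho$ with at least $2k+1$ support points, $\lambda\to\lambda_0\in\R$, and $\nu:=\eps^2/\sqrt n\to0$.
\end{itemize}
The relevant constant is
\begin{equation}\label{Vk}
V_k=\min\Big\{\int f^2\,d\rho\ :\ \deg f\le2k,\ \ f(\lambda_0)=0,\ \ f'(\lambda_0)=1,\ \ \int f\,d\rho=0\Big\}.
\end{equation}
The objective is positive definite. The three constraints are independent, as one sees by testing them on $1$, $t-\lambda_0$, and $(t-\lambda_0)^2$. Hence the minimizer is unique, and it depends continuously on $\lambda_0$ and on the moments of $\rho$.

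If $k=1$ and $\rho$ has mean zero and variance one, the only feasible polynomial is
\begin{equation}\label{poly}
f(t)=\frac{(t-\lambda_0)(\lambda_0t+1)}{1+\lambda_0^2}.
\end{equation}
This is exactly the error polynomial of the homogeneous Rayleigh quotient in \cite[Table~1]{FH}.

\subsection{Sensitivity to random perturbations}
Let $\sigma g_0,\dots,\sigma g_{n-1}$ be the coordinates of $e$ in an eigenbasis that starts with $x$. For any polynomial $f$,
\begin{equation}\label{expand}
u^Tf(A)u=(1+\sigma g_0)^2f(\lambda)+(n-1)\sigma^2\!\int f\,d\rho_n+\nu\,G_n(f),
\end{equation}
where $G_n(f)=n^{-1/2}\sum_{i\ge1}f(d_i)(g_i^2-1)$. Under (H) we have $\sigma\to0$, and $G_n(f)\to\cN(0,2\int f^2d\rho)$ in distribution by Lyapunov's theorem.

\begin{proposition}\label{prop:homo}
Assume {\rm(H)} with $k=1$, and suppose that $\int t\,d\rho_n$ and $\int (t^2-1)\,d\rho_n$ are $o(n^{-1/2})$.
\begin{itemize}
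\item[(i)] $\sqrt n\,\eps^{-2}(\alpha-\lambda)\to\cN(0,2V_1)$ in distribution.
\item[(ii)] In probability, $(1+\eps^2)\,\eps^{-2}(\theta-\lambda)\to-\lambda_0$ and, if $\lambda_0\ne0$, $\eps^{-2}(\wt\theta-\lambda)\to\lambda_0^{-1}$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{expand}, $a=u^TAu\to\lambda_0$ and $b=u^T(A^2-I)u\to\lambda_0^2-1$ in probability. Therefore $\alpha=2a/(\sqrt{b^2+4a^2}-b)\to\lambda_0$. Equation \eqref{quad} can be rewritten as
\[
(\alpha-\lambda)\,\big(a(\alpha+\lambda)-b\big)=u^T(A-\lambda I)(\lambda A+I)u.
\]
The second factor on the left tends to $1+\lambda_0^2$. When we apply \eqref{expand} to the right-hand side, the first term vanishes and the second is $o(\nu)$. With \eqref{poly}, this gives (i). For (ii), apply \eqref{expand} to the numerators and denominators of $\theta-\lambda=u^T(A-\lambda I)u/u^Tu$ and $\wt\theta-\lambda=u^TA(A-\lambda I)u/u^TAu$.
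\end{proof}

For bounded $\eps$ and $\lambda_0\neq0$, the homogeneous quotient thus gains a factor of order $\sqrt n$ over both competitors. If the two moments are only $O(n^{-1/2})$, the same proof gives $\alpha-\lambda=O_P(\nu)$. This covers a spectrum sampled from $\cN(0,1)$. The moment conditions can be enforced by shifting and scaling $A$, using only $\tr A$ and $\|A\|_F$.

\subsection{A quotient of higher degree}
Suppose that $\rho_n$ is known, with mean $\mu$ and standard deviation $\varsigma$. Let $\alpha_0$ be $\mu$ plus $\varsigma$ times the homogeneous Rayleigh quotient of $(A-\mu I)/\varsigma$. Let $f_n$ solve \eqref{Vk} with $(\rho_n,\alpha_0)$ in place of $(\rho,\lambda_0)$, and define
\[
\alpha^{(k)}=\alpha_0+\frac{u^Tf_n(A)u}{u^Th_n(A)u},\qquad h_n(t)=1-\frac{(t-\alpha_0)^2}{\int(t'-\alpha_0)^2\,d\rho_n(t')}.
\]
This is a $k$-step method, since it needs only $Au,\dots,A^ku$ and is invariant under scaling of $u$.

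\begin{proposition}\label{prop:higher}
Under {\rm(H)}, $(\alpha^{(k)}-\lambda)/\nu\to\cN(0,2V_k)$ in distribution.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:homo}, $\alpha_0-\lambda=O_P(\nu)$. Hence $f_n$ tends in probability to the minimizer $f$ of \eqref{Vk}, and $f_n(\lambda)=\lambda-\alpha_0+O_P(\nu^2)$. Both $f_n$ and $h_n$ have mean zero under $\rho_n$. By \eqref{expand}, the denominator tends to one, and the numerator equals $\lambda-\alpha_0+\nu G_n(f)+o_P(\nu)$.
\end{proof}

\subsection{A sharp lower bound}
We now show that no method does better, even if it knows $\rho_n$ and the approximate values of $\lambda$ and $\eps$.

\begin{theorem}\label{thm:sharp}
Fix $k\ge1$ and $r,\eta>0$, and let $\rho_n$, $\lambda_0$, and $\eps$ be as in {\rm(H)}. Every sequence of $k$-step methods, which may depend on these data, satisfies
\[
\limsup_{n\to\infty}\ \inf\ \PP\big(|\wh\lambda-\lambda|\le r\eps^2/\sqrt n\,\big)\ \le\ \PP\big(|\cN(0,2V_k)|\le r\big).
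\]
The infimum is over all $(A,\lambda,x)$ with remaining spectrum $\rho_n$ and $|\lambda-\lambda_0|\le\eta$, and over all noise levels $\eps'>0$ in \eqref{model} with $|\eps'/\eps-1|\le\eta$.
\end{theorem}
\begin{proof}
We combine a version of the simulation in \cite{Che} with the method of limit experiments of H\'ajek and Le Cam \cite[Chs.~8--9]{vdV}.

\emph{Reduction to moments.} Let $D=\operatorname{diag}(\lambda,d_1,\dots,d_{n-1})$ and $A=ODO^T$, where $O$ is a Haar orthogonal matrix with first column $x$. Then $\wh u=O^Tu$ is independent of $O$. Put $Z=[c\wh u,z_1,\dots,z_k]$, with any $c>0$ and independent standard Gaussian vectors $z_i$. We claim that the method can be simulated from the matrices $Z^TD^jZ$, $0\le j\le2k$, without knowledge of $\lambda$, $\eps'$, or $c$.

To see this, we sample $O$ only where it is needed. We maintain a subspace $\wh\cK$ on which $O$ is known, and its image $\cK$. Between their complements, $O$ remains Haar distributed. Initially we map $\wh u/\|\wh u\|$ to a uniform unit vector. If the $t$th query $q$ has a component outside $\cK$, the preimage of that component has a uniform direction in $\wh\cK^\perp$. We obtain this direction by orthogonalizing $z_t$ against $\wh\cK$, and enlarge both spaces. If $DO^Tq$ then has a component outside $\wh\cK$, we draw the direction of its image uniformly in $\cK^\perp$, and enlarge again. This determines $Aq$. The vectors of $\wh\cK$ are stored as combinations of the columns of $Z,DZ,\dots,D^kZ$, and only their inner products are used. This proves the claim.

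\emph{A least favorable family.} Write $V=V_k$. For the minimizer $f$ of \eqref{Vk} there are Lagrange multipliers $a,b$ with
\begin{equation}\label{lagr}
\int fp\,d\rho=Vp'(\lambda_0)+a\,p(\lambda_0)+b\int p\,d\rho\qquad(\deg p\le2k);
\end{equation}
the first coefficient is identified by taking $p=f$. For fixed $h\in\R$ and large $n$, set
\[
\lambda=\lambda_0+hV\nu,\qquad \kappa=(1+hb/\sqrt n)^{1/2},\qquad \eps'=\eps\kappa\,(1+ha\nu)^{-1/2}.
\]
These parameters are admissible for large $n$. With $\sigma=\eps/\sqrt n$ and a suitable $c$, the first column of $Z$ is
\[
\big(\sigma^{-1}(1+ha\nu)^{1/2}+\kappa g_0,\ \kappa g_1,\dots,\kappa g_{n-1}\big)^T.
\]
We replace $\kappa g_0$ by $g_0$, at a cost $o(1)$ in total variation. We then reveal $g_0$ and the first entries of the $z_i$, whose law does not depend on $h$, and condition on them.

Let $p_0,\dots,p_{2k}$ be the orthonormal polynomials of $\rho$. The data are equivalent to the matrices $Y_j=n^{-1/2}Z^Tp_j(D)Z$. Compared with $h=0$, the contribution of the first row of $Z$ to $Y_j$ changes by
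\[
h\,\big(Vp_j'(\lambda_0)+a\,p_j(\lambda_0)\big)+o(1)
\]
in the $(1,1)$ entry, because $n^{-1/2}\sigma^{-2}=\nu^{-1}$. In the other entries it changes by $O(\sigma+\nu)=o(1)$. The mean contribution of the other rows changes only in the $(1,1)$ entry, by $hb\int p_j\,d\rho+o(1)$. By \eqref{lagr}, the total shift of this entry tends to $h\int fp_j\,d\rho$.

Up to a scaling of its first row and column by $\kappa\to1$, the centered part of $Y_j$ is
\[
n^{-1/2}\sum_{i\ge1}p_j(d_i)\,(\gamma_i\gamma_i^T-I),\qquad \gamma_i\sim\cN(0,I_{k+1})\ \text{independent}.
\]
These matrices converge jointly in distribution to symmetric matrices with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ off it.

The convergence also holds in total variation. Indeed, at symmetric arguments $\Theta=(\Theta_j)$ the characteristic function has modulus at most $\prod_i(1+\omega_i)^{-1/4}$, where $\omega_i=\frac4n\|\sum_jp_j(d_i)\Theta_j\|_F^2$. For any fixed $m$ and large $n$, (H) gives $\sum_i\omega_i\ge\|\Theta\|_F^2$ and $\max_i\omega_i\le\|\Theta\|_F^2/m$. By concavity of the logarithm, the product is at most $(1+\|\Theta\|_F^2/m)^{-m/4}$. This is integrable for large $m$, so the densities converge and Scheff\'e's lemma applies.

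\emph{The Gaussian limit.} In the limit we observe a shift of length $|h|\sqrt V$ in a known direction, with noise variance $2$. This is equivalent to one observation from $\cN(hV,2V)$. Take $r'>r$ and the $m$ hypotheses $hV=2r'j$, $j=1,\dots,m$. Their success events are disjoint. The sum of their success probabilities is therefore at most $o(1)$ plus the integral of the maximum of the $m$ Gaussian densities. This integral equals $1+(m-1)\,\PP(|\cN(0,2V)|\le r')$. The infimum in the theorem is at most the average over $j$ and $O$. Let $n\to\infty$, then $m\to\infty$ and $r'\to r$.
\end{proof}

Propositions~\ref{prop:homo} and \ref{prop:higher} hold along all sequences with $\lambda\to\lambda_0$ and $\eps'/\eps\to1$. So, as $\eta\to0$, the bound is attained by $\alpha^{(k)}$. In the setting of Proposition~\ref{prop:homo} it is attained by $\alpha$ itself, which uses no further information on the spectrum.

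\begin{example}\label{ex:semi}
Let $\rho$ be the semicircle law on $[-2,2]$ and $\lambda_0=0$. By symmetry the minimizer of \eqref{Vk} is odd. The orthonormal polynomials satisfy $|p_{2i-1}'(0)|=i$, so
\[
V_k=\Big(\sum_{i=1}^ki^2\Big)^{-1}=\frac6{k(k+1)(2k+1)}.
\]
\end{example}

\section{A growing number of products}\label{sec:growing}
Example~\ref{ex:semi} suggests the error $\eps^2n^{-1/2}k^{-3/2}$. We show that this remains the right order until $k$ is proportional to $n$, and that it can be reached without knowing the spectral distribution.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and let $\mathcal C(n,k,L)$ be the class of all $(A,\lambda,x)$ with
\begin{equation}\label{class}
\|A\|\le3,\qquad \frac1n\sum_i(\lambda_i-\lambda)^2\ge\frac12,\qquad \frac1n\sum_i\frac1{1+k^2(\lambda_i-\lambda)^2}\le\frac Lk.
\end{equation}
The first two conditions fix the scale and the spread of the spectrum. The third bounds the eigenvalue density near $\lambda$ at resolution $1/k$; it is void for $L=k$. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

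\begin{theorem}\label{thm:rate}
There are positive absolute constants $c,C,\eps_0,L_0,n_0$ such that the following holds for $n\ge n_0$.
\begin{itemize}
\item[(i)] For every $k\ge6$ there is a $k$-step method such that, for all $0<\eps\le\eps_0$, all $L$, and all instances in $\mathcal C(n,k,L)$,
\[
\PP\Big(|\wh\lambda-\lambda|\le\frac{C\sqrt L\,\eps^2}{\sqrt n\,k^{3/2}}\Big)\ge\frac23.
\]
\item[(ii)] Let $1\le k\le cn$ and $0<\eps\le1$. For every $k$-step method, even one that is given $\eps$ and $\|u\|$, there is an instance in $\mathcal C(n,k,L_0)$ with a simple eigenvalue $\lambda$ such that
\[
\PP\Big(|\wh\lambda-\lambda|\le\frac{c\,\eps^2}{\sqrt n\,k^{3/2}}\Big)<\frac23.
\]
\end{itemize}
\end{theorem}

For (i), we estimate the bias with a random probe vector, as in stochastic trace estimation \cite{Hut}.

\begin{proof}[Proof of {\rm(i)}]
Let $m\ge3$ be the largest odd integer with $2m\le k$. With the Chebyshev polynomial $T_m$, define the polynomials
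\[
K(t)=\Big(\frac{12\,T_m(t/12)}{mt}\Big)^2,\qquad \phi(t)=tK(t).
\]
For $t=12\sin\vartheta$, $K(t)$ is the Fej\'er kernel $(\sin m\vartheta/(m\sin\vartheta))^2$. This formula shows that, for $|t|\le7$,
\[
0\le K(t)\le1,\qquad |\phi'(t)|\le C,\qquad \phi(t)^2\le\frac C{k^2(1+k^2t^2)}.
\]
It also shows that for every sufficiently small $b>0$ there is a $\gamma>0$, independent of $m$, such that $\phi'(t)\ge\frac12$ for $|t|\le3b/m$, and $K(t)\le1-\gamma$ for $b/m\le|t|\le7$.

Draw $z\sim\cN(0,I/n)$. With $2m$ products we can evaluate $U(f)=u^Tf(A)u$ and $Z(f)=z^Tf(A)z$ whenever $\deg f\le2m$. Let $a_0$ maximize $U(K(\,\cdot-a))$ over $a\in[-3,3]$. With $\phi_a(t)=\phi(t-a)$ and $g_a(t)=(t-a)^2$, the method returns a zero of
\[
F(a)=U(\phi_a)-\frac{U(g_a)}{Z(g_a)}\,Z(\phi_a)\quad\text{in}\quad J=[a_0-2b/m,\ a_0+2b/m],
\]
or $a_0$ if there is none. The result does not depend on the scaling of $u$.

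Write $U(f)=wf(\lambda)+e_\perp^Tf(A)e_\perp$, where $w=(x^Tu)^2$ and $e_\perp=(I-xx^T)e$. For large $n$, with probability at least $0.9$,
\[
\tfrac12\le w\le2,\qquad \|e\|^2\le2\eps^2,\qquad \|z\|^2\le2,\qquad Z(g_\lambda)\ge\tfrac14.
\]
We choose first $b$ and then $\eps_0$ small. The definition of $a_0$ gives $K(\lambda-a_0)\ge1-4\eps^2>1-\gamma$, so $|\lambda-a_0|<b/m$. For $a\in J$ we then have $|a-\lambda|\le3b/m\le b$ and $Z(g_a)\ge\frac18$. The ratio $U(g_a)/Z(g_a)$ and its derivative are $O(b+\eps^2)$, while $Z(\phi_a)$ and its derivative are $O(1)$. Hence $F'\le-w/2+C(b+\eps^2)\le-\frac18$ on $J$.

Both $\phi_\lambda$ and $g_\lambda$ vanish at $\lambda$. For these two polynomials, $U(f)/\eps^2$ and $Z(f)$ therefore have the same mean $n^{-1}\tr f(A)$ and the same variance $2n^{-2}\tr f(A)^2$. Let $\omega^2=n^{-1}\tr\phi_\lambda(A)^2$, so that $|n^{-1}\tr\phi_\lambda(A)|\le\omega$. Chebyshev's inequality and the second condition in \eqref{class} give $|F(\lambda)|\le C\eps^2\omega/\sqrt n$ with probability at least $0.9$. As $\omega\le C/k$, we have $8|F(\lambda)|<b/m$. So $F$ has a unique zero in $J$, within $8|F(\lambda)|$ of $\lambda$. Finally, $\omega^2\le CL/k^3$ by \eqref{class}.
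\end{proof}

\section{Adaptive products with a Gaussian matrix}\label{sec:goe}
Let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. Throughout, $n$ is large. We use two standard facts: $\PP(\|W\|>2+r)\le2e^{-nr^2/4}$ for $r>0$ \cite{DS}, and the expected number of eigenvalues in an interval $J$ is at most $Cn|J|$ \cite{APSSS}.

In this section methods are deterministic. By orthogonalizing, skipping dependent queries, and padding, we may assume that the queries $q_1,q_2,\dots$ are orthonormal. Write $Q_t=[q_1,\dots,q_t]$, $\cQ_t=\ran Q_t$, $P_t=Q_tQ_t^T$, and $P_t^\perp=I-P_t$. We omit $t$ when it is clear. The \emph{transcript} is the list of queries and answers. Given the transcript, $P^\perp WP^\perp$ is a GOE matrix on $\cQ^\perp$ with unchanged variances. This follows by induction from orthogonal invariance; cf.~\cite{SER}.

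\subsection{A lower bound for the residual}
\begin{lemma}\label{lem:res}
If $k\le cn$ and $0<\eta\le c$, the probability that $\cQ_k$ contains a unit vector $h$ with $\|Wh\|\le\eta$ is at most $Ck\eta+Ce^{-cn}$.
\end{lemma}
\begin{proof}
We follow a resolvent in which the unknown block is replaced by a self-consistent scalar. Let $W_t=W-P_t^\perp WP_t^\perp$ be the known part of $W$. For complex $m$ with $|m-\ii|\le\frac12$, put
\[
R_t(m)=(W_t-\ii\eta I-mP_t^\perp)^{-1},\qquad \Phi_t(m)=\im\tr P_tR_t(m),\qquad \chi_t(m)=\tfrac1n\tr P_t^\perp R_t(m).
\]
The matrix $R=R_t(m)$ is complex symmetric, and $\im R=R\,(\eta I+(\im m)P^\perp)\,R^*$. Hence
\begin{equation}\label{ward}
\|P^\perp RP^\perp\|\le2,\qquad \|PRP^\perp\|_F^2\le2\Phi_t(m).
\end{equation}

\emph{Choice of $m$.} On the orthogonal complement of $\cQ_t+W\cQ_t$, $R$ acts as $-(m+\ii\eta)^{-1}$. With \eqref{ward}, this gives $\chi_t(m)=-1/m+O(\eta+k/n)$. By Rouch\'e's theorem and Cauchy's estimate, $m-\chi_t(m)$ has a unique zero $m_t$ in the disk $|m-\ii|\le\frac14$, and its derivative has real part at least one there.

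The matrices $P^\perp RP^\perp$ at times $t$ and $t+1$ differ by a matrix of rank and norm at most $4$. So $|\chi_{t+1}-\chi_t|\le16/n$, and $|m_{t+1}-m_t|\le16/n$. The resolvent identity and \eqref{ward} give $|\Phi(m')-\Phi(m)|\le|m'-m|\,(\Phi(m)+\Phi(m'))$. Therefore
\begin{equation}\label{mchange}
\Phi_{t+1}(m_{t+1})\le(1+C/n)\,\Phi_{t+1}(m_t).
\end{equation}

\emph{One query.} Condition on the transcript at time $t$. Write $q=q_{t+1}$, $R=R_t(m_t)$, $R_+=R_{t+1}(m_t)$, and $\Phi=\Phi_t(m_t)$. We have $P_t^\perp Wq=a_0q+a$, with independent $a_0\sim\cN(0,2/n)$ and $a\sim\cN(0,P_{t+1}^\perp/n)$, and
\[
R_+^{-1}=R^{-1}+(a_0+m_t)\,qq^T+qa^T+aq^T.
\]
Set
\[
r=q^TRq,\qquad \beta=q^TRa,\qquad \gamma=a^TRa-m_t-a_0,\qquad \Delta=(1+\beta)^2-r\gamma.
\]
The Woodbury formula gives
\[
R_+=R+\Delta^{-1}R\,\big[\gamma\,qq^T-(1+\beta)(qa^T+aq^T)+r\,aa^T\big]R,\qquad q^TR_+q=r/\Delta.
\]
Let $X=P_t^\perp RP_tRP_t^\perp$, which has nuclear norm at most $2\Phi$ by \eqref{ward}. Then
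\begin{equation}\label{incr}
\Phi_{t+1}(m_t)-\Phi=\im\frac{r+\gamma\,q^TXq-2(1+\beta)\,q^TXa+r\,a^TXa}{\Delta}.
\end{equation}
Here $|r|\le2$ and $\E\,q^TXa=0$, and the choice of $m_t$ gives $\E\gamma=-r/n$. Moreover,
\[
\E(|\beta|^2+|\gamma|^2)\le C/n,\qquad \E|q^TXa|^2\le C\Phi^2/n,\qquad \E|a^TXa|\le C\Phi/n.
\]
Call the step good if $|\beta|+|\gamma|\le\frac1{10}$. By \eqref{ward} and Bernstein's inequality for Gaussian quadratic forms, this fails with probability at most $Ce^{-cn}$. In a good step, $|\Delta|\ge\frac12$ and $|\Delta^{-1}-1|\le C(|\beta|+|\gamma|)$. So \eqref{incr} equals $\im(\gamma\,q^TXq-2q^TXa)$ plus a remainder whose expected modulus on the good event is at most $C+C\Phi/n$. The main term has mean $O(\Phi/n)$. By Cauchy--Schwarz, this remains true after restriction to the good event.

Let $\mathcal G_t$ be the event that the first $t$ steps are good. With \eqref{mchange}, we obtain
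\[
\E[\Phi_{t+1}(m_{t+1});\mathcal G_{t+1}]\le(1+C/n)\,\E[\Phi_t(m_t);\mathcal G_t]+C.
\]
Since $\Phi_0=0$, it follows that $\E[\Phi_k(m_k);\mathcal G_k]\le Ck$.

Finally, let $h\in\cQ_k$ be a unit vector with $\|Wh\|\le\eta$, and let $R=R_k(m_k)$. Then $\|R^{-1}h\|\le2\eta$, and $1=(Rh)^TR^{-1}h$ gives $\|Rh\|\ge1/(2\eta)$. Thus $\Phi_k(m_k)\ge\eta\|Rh\|^2\ge1/(4\eta)$. Markov's inequality completes the proof.
\end{proof}

\subsection{The likelihood of a planted eigenpair}
Let $\xi\in\R^n$ have density $p$ and be independent of $W$. For $s\in\R$, consider
\begin{equation}\label{planted}
A=s\,xx^T+(I-xx^T)\,W\,(I-xx^T),\qquad x=\xi/\|\xi\|.
\end{equation}
For a matrix $M$ of full row rank, $\delta(M\xi)\,d\xi$ denotes Lebesgue measure on $\ker M$ divided by $\det(MM^T)^{1/2}$.

\begin{lemma}\label{lem:lik}
Let $t\le n/4$, and let $\PP_W$ be the law of the transcript of length $t$ when the method is applied to $W$. When it is applied to \eqref{planted}, the transcript $\mathcal T=(Q,AQ)$ and $\xi$ have joint law
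\[
\PP_W(d\mathcal T)\ F_s(\xi)\ \delta\big(Q^T(A-sI)\xi\big)\,d\xi,
\]
where, with $y=P^\perp\xi$ and $w=P^\perp AP\xi$,
\begin{equation}\label{F}
F_s(\xi)=\Big(\frac{2\pi}n\Big)^{t/2}p(\xi)\,\frac{\|\xi\|^n}{\|y\|^{n-t}}\,
\exp\Big(-\frac n2\,\frac{\|w\|^2-s\,y^Tw}{\|y\|^2}+\frac n4\,\frac{(y^Tw)^2}{\|y\|^4}\Big).
\end{equation}
\end{lemma}
\begin{proof}
A GOE matrix on $\cQ^\perp$ maps $y$ to a centered Gaussian vector with covariance $(\|y\|^2P^\perp+yy^T)/n$. Let $\ell_t(\xi)$ be the density of this vector at the point $sy-w$. Substitution shows that $F_s=p\,\ell_t/\ell_0$.

We use induction on $t$; the case $t=0$ is trivial. Given $\xi$, the matrix $A$ is a GOE matrix conditioned on the linear equation $A\xi=s\xi$. Given also the transcript, $P^\perp AP^\perp$ is therefore a GOE matrix conditioned on mapping $y$ to $sy-w$. Let $q$ be the next query and $a=P^\perp Aq$. The component of the condition along $q$ is $q^T(A-sI)\xi=0$, which involves only $a$. The other components form the condition at time $t+1$. By Bayes' rule for Gaussian vectors, $a$ has the law
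\[
\Gamma(da)\ \delta\big(q^T(A-sI)\xi\big)\ \ell_{t+1}(\xi)/\ell_t(\xi),
\]
where $\Gamma$ is its law for the GOE. The function $\ell_{t+1}$ is defined almost surely, because $\xi$ has a density on $\mathcal S=\ker Q_t^T(A-sI)$, whose dimension exceeds $t+1$.

It remains to interchange the integrations over $\xi\in\mathcal S$ and $a\in\cQ_t^\perp$. The gradient of $q^T(A-sI)\xi$ with respect to $a$ is $y$. Its gradient with respect to $\xi$ is the projection of $(A-sI)q$ onto $\mathcal S$. Where both are nonzero, the two orders of integration agree by the coarea formula. Each gradient vanishes only on an affine subspace of codimension at least $\dim(\mathcal S\cap\cQ_t^\perp)\ge n-2t\ge2$. Such a subspace is a null set in every hyperplane, so it is negligible in both orders. The same observation shows that $Q_{t+1}^T(A-sI)$ has full rank almost surely.
\end{proof}

\subsection{The overlap with a hidden eigenvector}
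\begin{lemma}\label{lem:overlap}
In \eqref{planted}, let $s=0$ and let $x$ be uniform on the unit sphere. If $k\le n/16$, then $\E\|P_kx\|^2\le5k/n$.
\end{lemma}
\begin{proof}
Take $p$ radial, and condition on the transcript at a time $t<k$. The matrix $T=Q^TAQ$ is almost surely invertible. For the GOE this follows by induction, since each new diagonal entry is Gaussian and independent of the other entries of $T$. Lemma~\ref{lem:lik} transfers it to $A$. So $\ker Q^TA$ is parametrized linearly by $y\in\cQ^\perp$, and on it
\[
w=My,\qquad M=-P^\perp AQ\,T^{-1}Q^TAP^\perp.
\]
Let $z=y/\|y\|$ and $\kappa=z^TMz$. Integrating \eqref{F} over $\|y\|$, we find that $z$ has density proportional to
\[
\exp\big(-\tfrac n2\|Mz\|^2+\tfrac n4\kappa^2\big)
\]
on the unit sphere of $\cQ^\perp$.

Use an eigenbasis of $M$ on $\cQ^\perp$, with eigenvalues $\mu_i$. By symmetry, $\E zz^T$ is diagonal. The kernel of $M$ has dimension $d\ge n-2t\ge7n/8$, and $\E z_j^2\le1/d$ if $\mu_j=0$. If $\mu_i\ne0=\mu_j$, we integrate $z_iz_j$ by parts along the rotation field $z_j\partial_i-z_i\partial_j$, and obtain
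\[
\E(z_j^2-z_i^2)=n\,\E\big[z_i^2z_j^2(\mu_i^2-\kappa\mu_i)\big]\ge-\tfrac n4\,\E[z_i^2z_j^2\kappa^2].
\]
Sum over $j$, and put $\omega=\sum_{\mu_j=0}z_j^2\le1$. This gives $\E[z_i^2(d-n\omega\kappa^2/4)]\le1$.

Now $\kappa^2\le(1-\omega)\|Mz\|^2$, and $Mz=-P^\perp Az$ because $Ax=0$. Hence $\omega\kappa^2\le\|A\|^2/4$, and
\[
\tfrac{5n}{16}\,\E z_i^2\le1+\tfrac n{16}\,\E(\|A\|^2-9)_+.
\]
The next query $q$ thus satisfies $\E(q^Tx)^2\le\E(q^Tz)^2\le4/n+\E(\|A\|^2-9)_+$. After averaging over transcripts, the last term is exponentially small. Summing over $t$ proves the lemma.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}
We now prove Theorem~\ref{thm:rate}(ii). To ease the notation we work in dimension $n+1$, so that $\sigma=\eps/\sqrt{n+1}$. Let $(x,v)$ be a uniformly random orthonormal pair, let $\cE=\spn(x,v)$, and let $\Pi$ be the orthogonal projector onto $\cE$. Let $G$ vanish on $\cE$ and be a GOE matrix on $\cE^\perp$, with off-diagonal variance $1/n$. We write $\PP_s$ for the law under which
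\[
A=s\,xx^T+G,\qquad u=x+e.
\]
We will show that $k$ products cannot reliably distinguish $\PP_s$ from $\PP_{-s}$ when
\begin{equation}\label{s}
s=c_3\,\eps^2n^{-1/2}k^{-3/2}.
\end{equation}
The small constants $c_1,c_2,c_3$ are chosen in this order. We fix the random choices of the method and average over them at the end.

Most of the analysis takes place under the intermediate law $\PP_0$. There the eigenvalue is double, and $x$ can be rotated towards $v$ without changing $A$. This limits how well $x$ can be approximated.

\subsection{The angle to the eigenspace}
\begin{lemma}\label{lem:angle}
There is an absolute constant $c_1>0$ with the following property. Let $k\le cn$ and $\eps\le1$, and let $\cQ$ be the span of at most $3k$ queries of any method that is given $u$. With $\PP_0$-probability at least $0.996$, we have $\|A\|\le3$, $\|u\|\le3$, and
\begin{equation}\label{good}
\|Ah\|\ge\frac{c_1}k\,\|(I-\Pi)h\|,\qquad \|(I-\Pi)h\|\ge\frac{c_1\eps}{\sqrt k}\,\|h\|\qquad\text{for all }h\in\cQ.
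\end{equation}
\end{lemma}
\begin{proof}
The two norm bounds fail with exponentially small probability. Given $(x,v,u)$, the method in effect applies $G$ to its queries projected onto $\cE^\perp$. Lemma~\ref{lem:res}, rescaled to dimension $n-1$, gives the first inequality with probability at least $0.999$.

For the second, let the unit vector $h_*\in\cQ$ minimize $\|(I-\Pi)h\|$. Since $\cE=\ker A$ almost surely, we can choose $h_*$ as a function of $(A,u)$. Given $(A,u)$, the vector $x$ has density proportional to $\exp(u^Tx/\sigma^2)$ on the unit circle of $\cE$. If $\|u\|\le3$, this density is at most $C/\sigma$. So, with probability at least $0.999$,
\begin{equation}\label{rot}
|v^Th_*|\ge c\,\sigma\,\|\Pi h_*\|.
\end{equation}

On the other hand, given $(x,u)$, the restriction of $A$ to $x^\perp$ is the model of Lemma~\ref{lem:overlap} with hidden eigenvector $v$. With probability at least $0.999$, the projection of $v$ onto $(I-xx^T)\cQ$ therefore has squared norm at most $Ck/n\le\frac12$. Then
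\[
(v^Th_*)^2\le\frac{Ck}n\,\big((v^Th_*)^2+\|(I-\Pi)h_*\|^2\big),
\]
so that $|v^Th_*|\le C\sqrt{k/n}\,\|(I-\Pi)h_*\|$. With \eqref{rot}, we get $\|(I-\Pi)h_*\|\ge c\,\eps k^{-1/2}\|\Pi h_*\|$. The claim follows because $\|h_*\|=1$ and $\eps k^{-1/2}\le1$.
\end{proof}

\subsection{Regular transcripts}
We call a transcript \emph{regular} if
\begin{equation}\label{regular}
k^3\|PAh\|^2+k^2\|P^\perp h\|^2+k^2\|P^\perp APh\|^2\ge c_2^2\eps^2\|h\|^2\qquad\text{for all }h\in\R^{n+1}.
\end{equation}
This can be checked from the transcript, since $PA=(AP)^T$.

We extend the given method by at most $k$ further rounds. In each round we stop if the transcript is regular. Otherwise we take a unit vector $h$ that minimizes the left-hand side of \eqref{regular}, and query first $h$ and then $Ah$. The extended method makes at most $3k$ queries, and its transcript determines $\wh\lambda$. Let $\mathcal G$ be the event of Lemma~\ref{lem:angle} for this method.

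\begin{lemma}\label{lem:regular}
If $c_2$ is small enough, then on $\mathcal G$ the extended method stops at a regular transcript.
\end{lemma}
\begin{proof}
Otherwise it finds unit vectors $h_1,\dots,h_k$ that violate \eqref{regular}. Write $Ah_i=f_i+b_i$, with $f_i=PAh_i$ and $b_i=P^\perp Ah_i$, where $P$ is the projector at the start of round $i$. Then
\[
\|f_i\|\le c_2\eps k^{-3/2},\qquad \|b_i\|\le4c_2\eps/k.
\]
The vector $b_i$ lies in the span of the directions added in round $i$, so the $b_i$ are mutually orthogonal. All $h_i$ lie in the final query space. By \eqref{good}, $\|(I-\Pi)h_i\|\le5c_2/c_1\le\frac12$. Hence $|x^Th_i|+|v^Th_i|\ge\frac12$, and we can choose signs such that $h=\sum_i\pm h_i$ has norm at least $k/4$. By \eqref{good} again,
\[
\frac{c_1^2\eps}{4\sqrt k}\le\|Ah\|\le\sum_i\|f_i\|+\Big(\sum_i\|b_i\|^2\Big)^{1/2}\le\frac{5c_2\eps}{\sqrt k}.
\]
This is impossible if $c_2<c_1^2/20$.
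\end{proof}

Regularity provides a linear map with which we can move the eigenvalue without changing the transcript. Let $\wt P$ be the orthogonal projector onto $(I-vv^T)\cQ$, and let $\wt P^\perp=I-vv^T-\wt P$. Put $K=k^{3/2}/\eps$.

\begin{lemma}\label{lem:S}
For a regular transcript and $Av=0$, there is a linear map $S$ on $v^\perp$, determined by the transcript and $v$, such that
\[
\wt PAS=\wt P,\qquad \operatorname{rank}S\le3k,\qquad \|S\|\le CK.
\]
If $\|A\|\le3$, then also $\|\wt P^\perp S\|+\|\wt P^\perp A\wt PS\|\le Ck/\eps$.
\end{lemma}
\begin{proof}
By \eqref{regular}, the map $h\mapsto(k^{3/2}PAh,\ kP^\perp h,\ kP^\perp APh)$ has smallest singular value at least $c_2\eps$. Its adjoint therefore has a right inverse of norm at most $1/(c_2\eps)$. So every $f\in\cQ$ can be written as
\[
f=k^{3/2}Aa_1+k\,a_2+k\,PAa_3,\qquad a_1\in\cQ,\quad a_2,a_3\in\cQ^\perp,
\]
where the $a_i$ are linear in $f$ and $\|a_i\|\le\|f\|/(c_2\eps)$. Define $Bf=k^{3/2}a_1+ka_3$. The components of the last equation in $\cQ$ and $\cQ^\perp$ give $PABf=f$ and $P^\perp APBf=-ka_2$. Thus $\|B\|\le CK$ and $\|P^\perp B\|\le Ck/\eps$. If $\|A\|\le3$, it also follows that $\|AB\|\le Ck/\eps$.

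Set $S=(I-vv^T)BP\wt P$. For $f\in\ran\wt P$, the vector $ASf-f$ is orthogonal to $\cQ$ and to $v$, so $\wt PAS=\wt P$. Finally, $\|\wt P^\perp S\|\le\|P^\perp B\|$, $\|AS\|\le\|AB\|$, and $\wt P^\perp A\wt PS=\wt P^\perp AS-\wt P^\perp A\wt P^\perp S$.
\end{proof}

\subsection{Moving the eigenvalue}
\begin{proof}[Proof of Theorem~\ref{thm:rate}{\rm(ii)}]
Condition on $(u,v)$, whose law does not depend on $s$. The extended method then acts on $v^\perp\cong\R^n$ through its projected queries. Let $\wt Q$ be their orthonormalization. The restriction of $A$ to $v^\perp$ has the form \eqref{planted}, with
\[
p(\xi)\ \propto\ \exp\Big(\frac{u^T\xi}{\sigma^2\|\xi\|}-\frac n2\|\xi\|^2\Big).
\]
Here $\|\xi\|$ is an auxiliary independent variable. We add the condition $\frac12\le\|\xi\|\le2$ to $\mathcal G$, so that $\PP_0(\mathcal G)\ge0.995$.

\emph{Comparison of the likelihoods.} We apply Lemma~\ref{lem:lik} to each possible length of the transcript. With respect to $\PP_W$, the final transcript has density
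\[
L_s=\int F_s(\xi)\,\delta\big(\wt Q^T(A-sI)\xi\big)\,d\xi.
\]
Consider a regular transcript and $|r|\le s$. By \eqref{s}, $\|rS\|\le Cc_3\eps/\sqrt n\le\frac12$. By Lemma~\ref{lem:S},
\[
\wt Q^T(A-rI)=\wt Q^TA\,(I-rS).
\]
With $\xi_r=(I-rS)^{-1}\xi$ and $g(r)=\log F_r(\xi_r)$, a change of variables gives
\[
L_r=|\det(I-rS)|^{-1}\int e^{g(r)}\,\delta(\wt Q^TA\xi)\,d\xi.
\]
Let $H=\E_{u,v}\int\sqrt{L_sL_{-s}}\,d\PP_W$ be the Hellinger affinity between the laws of $(u,v,\mathcal T)$ under $\PP_s$ and $\PP_{-s}$. The Cauchy--Schwarz inequality, followed by Lemma~\ref{lem:lik} at eigenvalue zero, yields
\begin{equation}\label{aff}
H\ge\E_0\Big[\mathbf 1_{\mathcal G}\ |\det(I-s^2S^2)|^{-1/2}\exp\Big(\frac{g(s)+g(-s)}2-g(0)\Big)\Big].
\end{equation}
The modulus of the determinant is at most $(1+Cs^2K^2)^{3k}\le e^{Cc_3^2}$. It remains to bound $g''$ on $\mathcal G$.

\emph{The second derivative.} Let $y_r=\wt P^\perp\xi_r$ and $w_r=\wt P^\perp A\wt P\xi_r$. By \eqref{good}, the sine of the smallest angle between $\cE$ and $\cQ$ is at least $c_1\eps/\sqrt k$. Each vector $x+\beta v$ has norm at least one, so
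\[
\|y_0\|=\|\xi\|\,\min_\beta\operatorname{dist}(x+\beta v,\cQ)\ge\frac{c_1\eps}{2\sqrt k}.
\]
Since $A\xi=0$, we also have $\|w_0\|=\|\wt P^\perp Ay_0\|\le3\|y_0\|$.

The derivatives of $\xi_r$ are $\xi_r'=S(I-rS)^{-2}\xi$ and $\xi_r''=2S^2(I-rS)^{-3}\xi$. Lemma~\ref{lem:S} therefore gives
\[
\|\xi_r'\|\le CK,\qquad \|\xi_r''\|\le CK^2,\qquad
\frac{\|y_r'\|+\|w_r'\|}{\|y_0\|}\le\frac{CK}\eps,\qquad \frac{\|y_r''\|+\|w_r''\|}{\|y_0\|}\le\frac{CK^2}\eps.
\]
As $sK/\eps=c_3/\sqrt n$, for $|r|\le s$ we stay in the region
\[
\tfrac14\le\|\xi_r\|\le4,\qquad \tfrac12\le\|y_r\|/\|y_0\|\le2,\qquad \|w_r\|/\|y_0\|\le4.
\]
By \eqref{F}, up to an additive constant,
\[
g(r)=\frac n{\eps^2}\,\Psi_1(\xi_r)+n\,\Psi_2\Big(r,\frac{y_r}{\|y_0\|},\frac{w_r}{\|y_0\|}\Big).
\]
Here $\Psi_1$ comes from $p(\xi)\|\xi\|^n$, and $\Psi_2$ from the other factors. Both are built from norms and inner products with bounded coefficients. Their gradients and Hessians are bounded in norm by absolute constants on the region above. The chain rule gives
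\[
|g''(r)|\le CnK^2/\eps^2=Cc_3^2/s^2.
\]
By \eqref{aff}, $H\ge0.995\,e^{-Cc_3^2}\ge0.99$ for small $c_3$.

\emph{Conclusion.} The total variation distance between the two laws is at most $\sqrt{1-H^2}<0.15$. The events $|\wh\lambda-s|<s$ and $|\wh\lambda+s|<s$ are disjoint. So, for a random sign in $\lambda=\pm s$, the average probability of $|\wh\lambda-\lambda|<s$ is at most $0.575$. This bound survives averaging over the random choices of the method.

Under $\PP_{\pm s}$, the eigenvalue $\lambda$ is almost surely simple. The first two conditions in \eqref{class} hold with probability tending to one. The bound on the mean eigenvalue density of the GOE gives
\[
\E\sum_i\frac1{1+k^2(\lambda_i-\lambda)^2}\le2+\frac{Cn}k.
\]
For a large absolute constant $L_0$, the instance therefore lies in $\mathcal C(n+1,k,L_0)$ with probability at least $0.9$. If the method had error at most $s/2$ with probability at least $\frac23$ on each such instance, its average success probability would be at least $0.6$. This contradiction proves the theorem.
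\end{proof}

\section{Conclusions}\label{sec:con}
We have determined how accurately an eigenvalue can be recovered from an eigenvector with isotropic Gaussian noise. Under (H), and for a spectrum with mean zero and variance one, the error polynomial of the homogeneous Rayleigh quotient averages to zero. The quotient then has error of order $\eps^2/\sqrt n$, and no method with one product has a better constant in the local minimax sense. For any fixed number of products, the optimal constant is given by \eqref{Vk}.

For small $\eps$ and $6\le k\le cn$, the best error on the class $\mathcal C(n,k,L_0)$ is of order $\eps^2n^{-1/2}k^{-3/2}$, and two Krylov sequences attain it. We have not determined the sharp constant when $k$ grows with $n$, nor the optimal dependence on $L$. Noise that is not isotropic is not covered by our results.

\end{document}
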